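# On weak zero knowledge for all of PSPACE without hardness assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero knowledge is normally obtained from cryptographic hardness. Ostrovsky and Wigderson (ISTCS 1993) showed that non-trivial zero knowledge requires a form of one-way function. Xiao (CCC 2009) showed that standard techniques cannot make do with the hardness of PAC learning instead.

We ask what is needed for *weak* zero knowledge, where the simulator may depend on the size of the adversary and on the allowed error. Our main result is that no assumption is needed.

1. Every language in **PSPACE** has an interactive proof with the following property. For every $T$, a single circuit of size $T\cdot\mathrm{poly}(n/\varepsilon)$ simulates it with error $\varepsilon$, on all true statements of length $n$, against all cheating verifiers and distinguishers of size $T$. In particular, **NP** has witness-hiding proofs unconditionally.
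2. For **NP**, a prover that knows $T$ and $\varepsilon$ can also have size $T\cdot\mathrm{poly}(n/\varepsilon)$, again unconditionally.
3. Under a worst-case assumption from derandomization, the simulator can be uniform.
4. If PAC learning is hard, then for **NP** the prover and simulator can run in fixed polynomial time, with negligible error, given random advice that is independent of the statement.

## 1 Introduction

An interactive proof is zero knowledge [GMR89] if an efficient simulator can reproduce whatever the verifier sees. If one-way functions exist, every language in **NP** has such a proof [GMW91], and so does every language in $\mathbf{IP}=\mathbf{PSPACE}$ [IY87, BGG+88, LFKN92, Sha92].

The assumption is essentially necessary. Ostrovsky and Wigderson [OW93] derived auxiliary-input one-way functions from $\mathbf{ZK}\ne\mathbf{BPP}$. Hirahara and Nanashima [HN24] derived standard one-way functions from zero knowledge for **NP** together with the worst-case hardness of **NP**. Recent work extends this to many protocols with large errors [CHKT26, CLV26].

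Xiao [Xia09] studied whether the hardness of PAC learning [Val84] could suffice. This hardness follows from $\mathbf{ZK}\neq\mathbf{BPP}$ [ABX08], so a converse would identify the two ways in which complexity theory formalizes a failure to learn. He proved that the converse fails relative to an oracle. He also proved that a semi-black-box construction of zero knowledge for **NP** from hardness of learning would imply $\mathbf{NP}\subseteq\mathbf{SZK}$.

These results depend on the order of quantifiers in the definition. The simulator is fixed first, and it must fool distinguishers that have enough time to run it and invert it. The informal promise of zero knowledge asks for less: whatever an efficient verifier can compute after the proof, some efficient procedure can compute without it. *Weak zero knowledge*, introduced by Dwork, Naor, Reingold and Stockmeyer [DNRS03], captures this promise by choosing the simulator after the distinguisher. (The same name is used in [CLV26] for a different relaxation.)

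Weak zero knowledge has mainly been used to save rounds under strong cryptographic assumptions [JKKR17, BKP19]. To our knowledge, it was not known for **NP** from any assumption weaker than one-way functions. We show that it holds for all of **PSPACE** with no assumption.

### 1.1 Our results

We use a non-uniform version of the $(t,\varepsilon)$ formulation studied by Chung, Lui and Pass [CLP15].

**Definition 1.1.** A randomized oracle circuit $S$ is a *$(T,\varepsilon)$-simulator* for a prover $P$ on length $n$ if, for every $x\in L$ of length $n$, every verifier $V^*$ of size $T$ and every circuit $D$ of size $T$,
$$\left|\Pr[D(\langle P,V^*\rangle(x))=1]-\Pr[D(S^{V^*}(x))=1]\right|\le\varepsilon .$$
We write $L\in\mathbf{wZK}$ if $L$ has an interactive proof whose prover has polynomial-size $(n^c,n^{-c})$-simulators for every constant $c$ and all large $n$.

The circuits $V^*$ and $D$ may depend on $x$. The simulator may not, so it cannot simply store transcripts.

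**Unconditional zero knowledge:** our main theorem is the following.

**Theorem 1.2.** *Every $L\in\mathbf{PSPACE}$ has a public-coin interactive proof $(P,V)$ with perfect completeness and soundness error $2^{-n}$ such that the following holds. For all large $n$, all $T\geq1$ and all $\varepsilon\in[2^{-n/2},1]$, the prover has a $(T,\varepsilon)$-simulator of size $T\cdot\mathrm{poly}(n/\varepsilon)$ that makes $\mathrm{poly}(n)$ oracle calls. Consequently $\mathbf{wZK}=\mathbf{PSPACE}$.*

The protocol has no setup and does not depend on $T$ or $\varepsilon$. The verifier is a uniform polynomial-time machine, and the prover is a randomized polynomial-time machine with a **PSPACE** oracle. Witness hiding [FS90] follows, with negligible error.

**Corollary 1.3.** *Every **NP** relation has an interactive proof with the following property. Take any distribution on true statements for which polynomial-size circuits find witnesses with negligible probability. Then polynomial-size verifiers still find witnesses with negligible probability after interacting with the prover.*

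Hardness of PAC learning implies $\mathbf{NP}\not\subseteq\mathbf{BPP}$. Therefore the implication studied in [Xia09] is true for weak zero knowledge: *if PAC learning is hard, then $\mathbf{wZK}\ne\mathbf{BPP}$.* It is now the opposite direction that faces a barrier. An Ostrovsky–Wigderson theorem for **wZK** would show that $\mathbf{NP}\subseteq\mathbf{BPP}$ implies $\mathbf{PSPACE}=\mathbf{BPP}$.

**Efficient provers:** for **NP**, the prover only needs to be a polynomial factor larger than the adversary.

**Theorem 1.4.** *Every **NP** relation has a uniform polynomial-time public-coin verifier $V$ with soundness error $2^{-n}$ such that the following holds. For all large $n$, all $T\geq1$ and all $\varepsilon\in[2^{-n/2},1]$, there are randomized circuits $P$ and $S$ of size $T\cdot\mathrm{poly}(n/\varepsilon)$. Given any witness for a statement of length $n$, $P$ convinces $V$ with probability $1$. Whichever witness $P$ holds, $S$ is a $(T,\varepsilon)$-simulator for it.*

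**Uniform simulators:** the non-uniformity can be removed under an assumption used to derandomize space-bounded computation [KvM02]. This assumption is not known to imply $\mathbf P\ne\mathbf{NP}$.

**Theorem 1.5.** *Suppose that, for some $\delta>0$, a function computable in linear space requires circuits of size $2^{\delta n}$ for all large $n$. Then every $L\in\mathbf{PSPACE}$ has an interactive proof whose prover has, for every $c$, a uniform polynomial-time $(n^c,n^{-c})$-simulator on all large lengths.*

**Hardness of learning:** Xiao's assumption gives a single simulator and a prover of fixed polynomial complexity.

**Theorem 1.6.** *If PAC learning is hard, there are distributions $W_n$ on strings of polynomial length such that every $L\in\mathbf{NP}$ has an interactive proof with the following properties. The prover (given a witness) and a single simulator run in polynomial time given samples from $W_n$. All polynomial-size verifiers and distinguishers have negligible advantage. The honest verifier receives no samples, and the protocol uses the concept class only as a black box.*

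By [Xia09], such a construction without the samples would imply $\mathbf{NP}\subseteq\mathbf{SZK}$. We do not settle whether hardness of learning implies $\mathbf{ZK}\ne\mathbf{BPP}$ under the standard definition.

The closest unconditional results we know are quantum. Morimae, Nehoran and Yamakawa [MNY24] and Qian [Qia24] construct commitments in which both parties hold quantum advice. The former deduce zero knowledge for **NP** in that model, with non-uniform simulation. Our protocols are classical, and their verifiers take no advice.

### 1.2 Our techniques

**Proving Theorem 1.2:** the prover uses its own strategy as its source of hardness. We encode the polynomials from the proof of $\mathbf{IP}=\mathbf{PSPACE}$ into a predicate $g$, so that any circuit predicting $g$ yields a circuit for the whole prover. The prover hides each bit $b$ in a *seal* $(z,g(z)\oplus b)$ with $z$ random. At the end, it justifies one randomly chosen opening by an interactive proof of the value $g(z)$.

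If $g$ is easy for the adversary, the simulator runs the prover. If $g$ is hard, the seals look random, and the only difficult part of the transcript is the final proof about $g(z)$. That part does not depend on the statement. A short list of samples of it therefore serves all $2^n$ statements.

A cheating verifier could steer this final proof toward values that do depend on the statement. We prevent this by selecting its coins jointly, in a way that lets the simulator force the coins of a stored sample.

**Proving Theorems 1.4 and 1.5:** the polynomials form a chain in which circuit size roughly triples, at worst, at each step. The first hard member of the chain is therefore only slightly too hard for the adversary, and a slightly larger prover can compute it.

For uniform simulation, we seal the proof about $g(z)$ with a smaller predicate, seal the next proof with a still smaller one, and so on. The simulator fakes the upper levels and computes the lower ones by brute force. It can choose where to switch without changing the protocol.

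**Earlier ideas that we use:** commitments for a powerful sender based on average-case hardness in **PSPACE** are due to Ostrovsky, Venkatesan and Yung [OVY92]. The chain of polynomials follows Trevisan and Vadhan [TV07], and the use of its first hard member is inspired by Santhanam [San09]. Committing to the messages of a proof comes from [IY87, BGG+88]. We check the committed messages by the method of [IKOS07], in the three-party form of [GMO16]. Lemma 3.3 is a version of the transformation of Goldreich, Sahai and Vadhan [GSV98], which builds on [DGOW95]. We prove it because we need its parameters.

## 2 Preliminaries

Circuits may use any gate of fan-in two, so fixing or negating inputs costs nothing. We write $U_a$ for a uniform $a$-bit string. We write $X\approx_{T,\varepsilon}Y$ if no circuit of size $T$ distinguishes $X$ from $Y$ with advantage greater than $\varepsilon$. We use two standard facts.

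* **(H1)** If $X\approx_{T,\varepsilon}Y$, then $t$ independent copies of $X$ and of $Y$ satisfy $\approx_{T,t\varepsilon}$.
* **(H2)** If $X\approx_{T+s,\varepsilon}Y$ and $A$ is a circuit of size $s$, drawn independently from any distribution, then $A(X)\approx_{T,\varepsilon}A(Y)$.

**Hard predicates:** a predicate $g$ is *$(T,\varepsilon)$-hard* if $(z,g(z))\approx_{T,\varepsilon}(z,U_1)$ for uniform $z$. If it is not, then some circuit of size $T+O(1)$ computes $g$ on more than a $1/2+\varepsilon$ fraction of inputs. We need two decoding theorems.

**Theorem 2.1** ([GL89])**.** *There is a randomized oracle algorithm running in time $\mathrm{poly}(a/\varepsilon)$ with the following property. If its oracle agrees with $r\mapsto\langle v,r\rangle \bmod 2$ on at least a $1/2+\varepsilon$ fraction of $\{0,1\}^a$, it outputs $v$ with probability $\Omega(\varepsilon^2/a)$.*

**Theorem 2.2** ([STV01])**.** *There is a constant $c_0$ such that the following holds. Let $f:\mathbb F^v\to\mathbb F$ have total degree at most $d$. Let $A$ agree with $f$ on at least a $\gamma$ fraction of inputs, where $\gamma>c_0\sqrt{d/|\mathbb F|}$. Then some randomized circuit of size $\mathrm{poly}(v,d,\log|\mathbb F|,1/\gamma)$ with oracle $A$ computes $f$ on every input with probability at least $2/3$.*

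**Protocols:** in a public-coin protocol, messages have fixed lengths, the honest verifier sends uniform strings, and it decides at the end. Malformed messages are read as default values. To choose among $k$ options, the verifier reduces $\lceil\log k\rceil$ random bits modulo $k$. Soundness is always against unbounded provers.

A *standard proof* is a public-coin proof with a uniform polynomial-time verifier, perfect completeness and soundness error at most $1/2$. We write $\langle P,V\rangle(x)$ for the transcript.

Cheating verifiers are deterministic next-message circuits. This loses no generality, because coins and auxiliary inputs can be hardwired into $V^*$ and $D$, and the simulator depends on neither.

**PAC learning:** a *predictor* receives labelled examples $(u,f(u))$ and one test point, all drawn independently from a distribution $X$ on $\{0,1\}^n$, and guesses the label of the test point. We say *PAC learning is hard* if, for every $c$ and all large $n$, no randomized predictor of size $n^c$ succeeds with probability at least $1/2+n^{-c}$ for every $X$ and every circuit $f$ of size $n^2$. Repeating and testing a predictor gives a weak learner, so the hardness notion of [Xia09] implies this one.

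## 3 Unconditional zero knowledge

We state three lemmas, deduce the unconditional results from them, and prove the lemmas in the subsections below. All algorithms in the lemmas are uniform in the parameters.

**Lemma 3.1** (The prover's predicates)**.** *Let $h$ be a Boolean function computable in polynomial space. For all large $\lambda$ there are $m=\mathrm{poly}(\lambda)$, functions $F_0,\dots,F_m$ and predicates $g_0,\dots,g_m$ on $\mathrm{poly}(\lambda)$ bits with the following properties. Here $s_\ell$ is the circuit complexity of $F_\ell$.*

1. *Claims "$h(x)=1$" with $|x|=\lambda$ have a standard proof. Its prover, and $h$ on this length, are computable in polynomial time with oracle $F_m$.*
2. *Claims "$g_\ell(z)=b$" have a standard proof. Its prover, and $g_\ell$, are computable in polynomial time with oracle $F_\ell$.*
3. *$s_0\le\mathrm{poly}(\lambda)$ and $s_\ell\le3s_{\ell-1}+\mathrm{poly}(\lambda)$.*
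4. *If $\varepsilon\ge2^{-2\lambda}$ and $g_\ell$ is not $(T,\varepsilon)$-hard, then $s_\ell\le T\cdot\mathrm{poly}(\lambda/\varepsilon)$.*
5. *Each $F_\ell$ is computable in polynomial space. If $h$ is computable in linear space, then $F_\ell$ is computable in time $2^{O(\lambda)}$.*

**Lemma 3.2** (Sealing a proof)**.** *Let $\Pi$ be a standard proof for claims $x$ of a given length, and let $g$ be a predicate on $a$ bits. There is a public-coin protocol $\mathsf{Seal}(\Pi,g)$ whose verifier either rejects or outputs a claim "$g(z^*)=b$". There are also an algorithm $\mathsf{Fake}$ and a number $N=\mathrm{poly}(|x|)$, where $N$ does not depend on $g$. The verifier and $\mathsf{Fake}$ run in time $\mathrm{poly}(|x|,a)$. So does the prover, given access to $g$ and to the prover of $\Pi$. Moreover:*

1. *If $x$ is true and the prover is honest, the verifier outputs a true claim.*
2. *If $x$ is false, then for every prover, with probability at least $1/(32N)$ the verifier rejects or outputs a false claim.*
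3. *Let $\pi(z)$ be any randomized function of $z$, and let $Z=(z,g(z),\pi(z))$ for uniform $z$. For true $x$, let $\mathsf{Real}(x)$ be the honest transcript followed by $\pi(z^*)$. If $g$ is $(T,\varepsilon)$-hard, then*
$$\mathsf{Real}(x)\approx_{T,\,3N\varepsilon}\mathsf{Fake}(x,Z).$$

**Lemma 3.3** (Cheating verifiers)**.** *Let $V$ be a polynomial-time public-coin verifier for $L$ with soundness error at most $1-1/\mathrm{poly}(n)$. There are a polynomial-time public-coin verifier $V'$ with soundness error $2^{-n}$, a polynomial-time oracle machine $\mathsf{Sim}$, and a polynomial $p$, such that the following holds for large $n$.*

*Any prover $P$ that always convinces $V$ on $x$ gives a prover $P'$ that always convinces $V'$ on $x$. It runs polynomially many copies of $P$ and takes polynomial additional time. Suppose that $\varepsilon\ge2^{-n/2}$ and*
$$Y\approx_{Tp(n),\,\varepsilon/p(n)}\langle P,V\rangle(x).$$
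*Then for every $V^*$ of size $T$, when $\mathsf{Sim}$ is given independent samples of $Y$,*
$$\mathsf{Sim}^{V^*}(x)\approx_{T,\varepsilon}\langle P',V^*\rangle(x).$$

*Proof of Theorem 1.2.* Apply Lemma 3.1 to the characteristic function of $L$ with $\lambda=n$, and let $\Pi$ be the proof in item 1. The *basic protocol* runs $\mathsf{Seal}(\Pi,g_m)$ and then proves the output claim in the clear, using item 2. It has perfect completeness and rejects false statements with probability at least $1/(64N)$. The final protocol is obtained from it by Lemma 3.3.

Set $T'=Tp(n)$ and $\varepsilon'=\varepsilon/p(n)$. By Lemma 3.3, it suffices to give one circuit of size $T\cdot\mathrm{poly}(n/\varepsilon)$ that, on every $x\in L$ of length $n$, samples the honest basic transcript up to $\approx_{T',\varepsilon'}$. There are two cases, and which one holds does not depend on $x$.

*Case 1: $g_m$ is not $(T',\varepsilon'/(6N))$-hard.* For large $n$ we have $\varepsilon'/(6N)\ge2^{-2n}$, so item 4 of Lemma 3.1 gives $s_m\le T\cdot\mathrm{poly}(n/\varepsilon)$. The entire basic prover runs in polynomial time with oracle $F_m$. Hence a circuit of the required size samples the transcript exactly.

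*Case 2: $g_m$ is $(T',\varepsilon'/(6N))$-hard.* Let $\pi(z)$ be the honest transcript of the proof of the value $g_m(z)$, and let $Z=(z,g_m(z),\pi(z))$. Lemma 3.2 gives
$$\mathsf{Real}(x)\approx_{T',\,\varepsilon'/2}\mathsf{Fake}(x,Z).$$
The distribution $Z$ does not depend on $x$.

Let $s=\mathrm{poly}(n)$ be the circuit size of $\mathsf{Fake}$. By Lemma A.2, there is a list whose uniform distribution $Z'$ satisfies $Z'\approx_{T'+s,\,\varepsilon'/2}Z$. Since a predicate on $\mathrm{poly}(n)$ bits is hard for size $T'$, we have $\log T'\le\mathrm{poly}(n)$. The list therefore has $T\cdot\mathrm{poly}(n/\varepsilon)$ entries. Our circuit stores it and outputs $\mathsf{Fake}(x,Z')$. By (H2), the total error is at most $\varepsilon'$.

This proves $\mathbf{PSPACE}\subseteq\mathbf{wZK}$. The reverse inclusion follows from $\mathbf{IP}\subseteq\mathbf{PSPACE}$. ∎

*Proof of Corollary 1.3.* Use the protocol of Theorem 1.2. Suppose a polynomial-size $V^*$ outputs a witness with probability at least $n^{-c}$ for infinitely many $n$. Let $D$ compute the output of $V^*$ from the transcript and test whether it is a witness. Take a $(T,n^{-c}/2)$-simulator, where $T=\mathrm{poly}(n)$ bounds the sizes of $V^*$ and $D$. Running the simulator and computing the output of $V^*$ finds a witness with probability at least $n^{-c}/2$ on those lengths. This contradicts the hardness of the distribution. ∎

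*Proof of Theorem 1.4.* Assume that witnesses have a fixed polynomial length. Let $h(x,i)$ be the $i$'th bit of the lexicographically first witness for $x$, or $0$ if there is no such bit. Write $i$ with $n$ bits and apply Lemma 3.1 with $\lambda=2n$.

Let $\Pi$ be the proof in which the prover sends a witness. In the basic protocol, the prover announces a level $\ell\le m$, the parties run $\mathsf{Seal}(\Pi,g_\ell)$, and the output claim is proved in the clear. Pad the messages so that their number and lengths do not depend on $\ell$. Whatever level is announced, false statements are rejected with probability at least $1/(64N)$. Apply Lemma 3.3, and define $T'$ and $\varepsilon'$ as above.

Suppose some $g_\ell$ is $(T',\varepsilon'/(6N))$-hard, and let the prover announce the least such $\ell$. Either $\ell=0$ or $g_{\ell-1}$ is not hard, so items 3 and 4 of Lemma 3.1 give $s_\ell\le T\cdot\mathrm{poly}(n/\varepsilon)$. Thus the prover has the required size, and so does an exact sampler for $Z=(z,g_\ell(z),\pi(z))$. By Lemma 3.2, $\mathsf{Fake}(x,Z)$ approximates the basic transcript as required, for every witness.

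If no level is hard, then $s_m\le T\cdot\mathrm{poly}(n/\varepsilon)$. The prover discards its witness, computes the first witness using $F_m$, and announces $\ell=m$. Running this prover samples the basic transcript exactly from $x$ alone. In both cases Lemma 3.3 completes the proof. ∎

### 3.1 The prover's predicates

*Proof of Lemma 3.1.* Let $\mathbb F=\mathrm{GF}(2^{20\lambda})$. Proposition A.1 gives polynomials $f_0,\dots,f_m$ over $\mathbb F$ of degree at most $d=\mathrm{poly}(\lambda)$. The polynomial $f_0$ is efficiently computable, $h(x)=f_m(y_x)$ for an efficiently computable point $y_x$, and
$$f_i(y)=f_{i-1}(\sigma_i(y))\circ_i f_{i-1}(\tau_i(y)),\qquad \circ_i\in\{+,\times\},$$
for efficiently computable maps $\sigma_i,\tau_i$. Identifying field elements with bit strings, define
$$F_\ell(y)=(f_0(y),\dots,f_\ell(y)),\qquad g_\ell(y,r)=\langle F_\ell(y),r\rangle\bmod2.$$
Item 3 holds because $F_\ell$ can be computed from three evaluations of $F_{\ell-1}$. Item 5 is part of Proposition A.1.

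To prove a claim $f_i(y)=a$ with $i\ge1$, the prover sends the univariate polynomial
$$q(\xi)=f_{i-1}\big((1-\xi)\sigma_i(y)+\xi\tau_i(y)\big),$$
which has degree at most $d$. The verifier checks that $q(0)\circ_iq(1)=a$ and sends a uniform $\xi\in\mathbb F$. The parties continue with the resulting claim about $f_{i-1}$. A claim about $f_0$ is checked directly.

If a claim is false and the check passes, then $q$ is wrong, so the next claim is true with probability at most $d/|\mathbb F|$. The soundness error is at most $md/|\mathbb F|\le1/2$. The honest prover finds $q$ by interpolation. This gives item 1. For item 2, the prover sends $F_\ell(y)$, the verifier checks the inner product, and the prover proves each of the $\ell+1$ values in turn.

For item 4, take a circuit of size $T+O(1)$ that computes $g_\ell$ with probability more than $1/2+\varepsilon$. For at least an $\varepsilon$ fraction of $y$, it succeeds with probability at least $1/2+\varepsilon/2$ over $r$. Apply Theorem 2.1 and fix its coins. This gives a circuit of size $T\cdot\mathrm{poly}(\lambda/\varepsilon)$ that computes $F_\ell$ on at least a $\gamma=\varepsilon^3/\mathrm{poly}(\lambda)$ fraction of inputs. For large $\lambda$,
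$$\gamma\ge2^{-6\lambda}/\mathrm{poly}(\lambda)>c_0\sqrt{d/|\mathbb F|}.$$
So Theorem 2.2 applies to each of $f_0,\dots,f_\ell$. Amplify by repetition and fix coins that work on all inputs. The result computes $F_\ell$ exactly and has size $T\cdot\mathrm{poly}(\lambda/\varepsilon)$. ∎

### 3.2 Sealing a proof

*Proof of Lemma 3.2.* Write the decision of the verifier of $\Pi$ as a NAND circuit $C$. Its inputs are $x$, the verifier's coins and the prover's bits. Let $N$ be the number of prover bits plus twice the number of gates. Arithmetic on bits is modulo 2, and share indices are modulo 3.

To *seal* a bit $b$, the prover chooses a fresh uniform $z$ and sends $(z,g(z)+b)$. The *content* of an arbitrary pair $(z,\beta)$ is $\beta+g(z)$. The protocol is as follows.

1. The parties run $\Pi$. The prover splits each bit that it would send into three random shares summing to that bit, and seals the shares.

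2. A public input wire with value $v$ has the public shares $(v,v,v)$. The prover processes the gates in topological order. For a gate whose inputs have shares $(a_j)$ and $(b_j)$, it chooses uniform bits $r_0,r_1,r_2$ and sets
$$c_j=1+a_jb_j+a_jb_{j+1}+a_{j+1}b_j+r_j+r_{j+1}.\tag{3.1}$$
The $c_j$ are the shares of the gate's output. The prover seals every $r_j$ and $c_j$. It also sends the shares $o_0,o_1,o_2$ of the output wire in the clear.

3. The verifier chooses $e\in\{0,1,2\}$. The prover announces the contents of the $2N$ seals with index $e$ or $e+1$. Using these, the verifier checks (3.1) for $j=e$ at every gate. It also checks that $o_e$ equals the corresponding announced share and that $o_0+o_1+o_2=1$.

4. The verifier chooses one of these $2N$ seals, say $(z^*,\beta)$ with announced content $b$. If all checks passed, it outputs the claim "$g(z^*)=\beta+b$".

Summing (3.1) over $j$ gives
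$$\sum_jc_j=1+\Big(\sum_ja_j\Big)\Big(\sum_jb_j\Big).$$
Hence, if all the gate equations hold, the shares of every wire sum to its value. This proves item 1.

**Soundness.** Let $x$ be false. The contents of the seals in step 1 define a cheating strategy for $\Pi$. So with probability at least $1/2$, the circuit $C$ outputs $0$ on the bits they determine.

Suppose this happens. We may assume that $o_0+o_1+o_2=1$, since otherwise the verifier rejects. Then for some $j$, the true contents either violate (3.1) at some gate or disagree with $o_j$. With probability at least $1/4$ the verifier chooses $e=j$. In that case a check fails or some announced content is false. Step 4 chooses any given announced seal with probability at least $1/(4N)$. Multiplying these bounds proves item 2.

**Simulation.** On input $x$ and $(z^*,\gamma,\pi)$, the algorithm $\mathsf{Fake}$ first chooses all the verifier's coins, including $e$ and the seal selected in step 4. It then proceeds as follows.

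* It chooses shares $e$ and $e+1$ of each prover bit uniformly.
* At each gate, it chooses $r_e,r_{e+1},c_{e+1}$ uniformly and computes $c_e$ by (3.1).
* It reads $o_e,o_{e+1}$ from the output gate and sets $o_{e+2}=1+o_e+o_{e+1}$.
* It sets the selected seal to $(z^*,\gamma+b)$, where $b$ is the announced content. Every other seal is a uniform pair.
* It appends $\pi$.

The honest verifier's coins have the same distribution in both experiments, so fix them. In the real experiment, the vector of all $3N$ contents is independent of the points used in the seals. The triple $(z^*,g(z^*),\pi(z^*))$ is distributed as $Z$ and is independent of the other points.

Condition on the contents and on this triple. By (H1), replacing $g(z)$ with a fresh uniform bit in each of the other seals changes the acceptance probability of a size-$T$ circuit by at most $3N\varepsilon$. Those seals are now uniform and independent of everything else.

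It remains to compare the announced contents and the $o_j$. In the real experiment, any two shares of a prover bit are uniform. At each gate, $c_{e+1}$ is masked by the fresh bit $r_{e+2}$. Thus $(r_e,r_{e+1},c_{e+1})$ is uniform given all earlier contents. The bit $c_e$ is determined by (3.1), and perfect completeness forces $o_0+o_1+o_2=1$. This is exactly the distribution used by $\mathsf{Fake}$, which proves item 3. ∎

### 3.3 Handling cheating verifiers

*Proof of Lemma 3.3.* Let $R\geq1$ be the number of verifier messages, and set
$$\delta=1/(6R),\qquad M=2^{4n},\qquad\kappa=\lceil\log(M/\delta)\rceil.$$
The *value* of a partial transcript is the largest acceptance probability that a prover can achieve from it. In a public-coin protocol, values multiply under parallel repetition, by backward induction on the rounds. Repeat the protocol in parallel polynomially many times, so that false statements have value less than $2^{-\kappa R}$.

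Pad the verifier's messages with ignored random bits to a common length $k\ge\kappa$, and view them as elements of $\mathbb K=\mathrm{GF}(2^k)$. Let $I$ consist of the first $M$ elements of $\mathbb K$. Choose a power of two $J=\mathrm{poly}(n)$ such that $2^{2k}\exp(-2\delta^2J)\le\delta$. Replace each verifier message with the following *selection*.

1. The verifier sends uniform $\sigma_1,\dots,\sigma_J\in\mathbb K^2$.
2. The prover sends a uniform $u\in\mathbb K^2$.
3. The verifier sends a uniform $j\in[J]$. Let $(a,b)=u+\sigma_j$.
4. The prover sends a uniform $i\in I$. The selected message is $\alpha=ai+b$.

The protocol $(P',V')$ consists of $n$ sequential runs of the result, all of which must accept. Completeness is immediate.

**Soundness.** Fix the history before a selection. Call $\alpha$ *bad* if it multiplies the current value by more than $2^\kappa$. By Markov's inequality, at most a $2^{-\kappa}$ fraction of messages are bad. Call $(a,b)$ bad if $ai+b$ is bad for some $i\in I$. At most an $M2^{-\kappa}\le\delta$ fraction of pairs are bad.

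Apply Hoeffding's inequality and a union bound over $u$. Except with probability $\delta$ over the $\sigma_j$, every $u$ has at most $2\delta J$ indices $j$ for which $u+\sigma_j$ is bad. So a bad message is selected with probability at most $3\delta$.

With probability at least $1-3\delta R=1/2$, a run contains no bad message. On a false statement its final value is then less than $1$, so it rejects. The $n$ runs give soundness error $2^{-n}$.

**The selected message is almost uniform.** Fix $V^*$ and the history before a selection. This fixes the $\sigma_j$ and the verifier's reply $j(u)$ to each $u$. The pair $u+\sigma_{j(u)}$ takes each value with probability at most $J/|\mathbb K|^2$.

For a set $B\subseteq\mathbb K$, let
$$\phi(a,b)=\Pr_{i\in I}[ai+b\in B]-|B|/|\mathbb K|.$$
For uniform $(a,b)$ the points $ai+b$ are uniform and pairwise independent, so $\mathbb E[\phi^2]\le1/M$. Under the actual distribution of $(a,b)$ we therefore have $\mathbb E[\phi^2]\le J/M$. By Cauchy–Schwarz, the selected message is within statistical distance $\eta=\sqrt{J/M}$ of uniform.

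**Forcing a message.** Let $q(\alpha)$ be $|\mathbb K|$ times the probability that $\alpha$ is selected. Given a target $\alpha$, a *trial* chooses uniform $i\in I$, $a\in\mathbb K$ and $j\in[J]$, and sets
$$u=(a,\alpha-ai)-\sigma_j.$$
It queries $V^*$ and succeeds if $j(u)=j$.

Each pair $(u,i)$ that selects $\alpha$ arises from exactly one successful choice of $(i,a,j)$, and no other pair arises from a successful choice. There are $q(\alpha)|\mathbb K|M$ such pairs. Hence a trial succeeds with probability $q(\alpha)/J$. When it succeeds, it produces the real selection transcript conditioned on selecting $\alpha$.

We make up to $4nJ$ trials and abort if all fail. For uniform $\alpha$, the probability that $q(\alpha)<1/2$ is at most $2\eta$. So the probability of aborting is at most $2\eta+\exp(-2n)$. Forcing a uniform target thus reproduces the real selection up to statistical distance $3\eta+\exp(-2n)$.

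**The simulator.** The machine $\mathsf{Sim}$ takes $t=\mathrm{poly}(n)$ transcripts and assembles them into $n$ padded transcripts of the parallel protocol. It follows these transcripts, copying each prover message and forcing each verifier message.

Suppose first that its inputs are independent samples of $\langle P,V\rangle(x)$. At each selection, the target is uniform given the prover's coins and everything generated earlier. Coupling the selections one at a time shows that the output is within statistical distance
$$nR\,(3\eta+\exp(-2n))\le2^{-n}$$
of $\langle P',V^*\rangle(x)$, for large $n$.

Choose a polynomial $p\ge2t$ such that $\mathsf{Sim}^{V^*}$, followed by a size-$T$ distinguisher, has circuit size at most $Tp(n)$. By (H1) and (H2), replacing the inputs with samples of $Y$ adds error at most $t\varepsilon/p(n)\le\varepsilon/2$. Since $2^{-n}\le\varepsilon/2$, the lemma follows. ∎

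## 4 Stronger simulation from weak assumptions

### 4.1 Uniform simulators

*Proof of Theorem 1.5.* Apply Lemma 3.1 to the hard linear-space function. Let $G_\lambda$ be the predicate $g_m$ for length $\lambda$, and let $\Pi_\lambda$ be its standard proof. Both $G_\lambda$ and the prover of $\Pi_\lambda$ are computable in time $2^{O(\lambda)}$. By items 1 and 4, there is a constant $\gamma>0$ such that $G_\lambda$ is $(2^{\gamma\lambda},2^{-\gamma\lambda})$-hard for all large $\lambda$.

Let $r=\lceil\log\log n\rceil$, and let $\lambda_j=2^{r-j}\lceil\log n\rceil$ for $1\le j\le r$. Let $\Pi$ be a standard proof for $L$. The basic protocol has $r$ stages.

* Stage 1 runs $\mathsf{Seal}(\Pi,G_{\lambda_1})$ on $x$.
* Stage $j>1$ runs $\mathsf{Seal}(\Pi_{\lambda_{j-1}},G_{\lambda_j})$ on the claim output by stage $j-1$.
* The verifier checks the last claim itself, in time $2^{O(\lambda_r)}=\mathrm{poly}(n)$.

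Let $N_j$ and $\mathsf{Fake}_j$ be given by Lemma 3.2 for stage $j$. Then $N_1=\mathrm{poly}(n)$, and $N_j=(\log n)^{O(1)}$ for $j>1$. The protocol has perfect completeness and rejects false statements with probability at least
$$\prod_{j=1}^r\frac1{32N_j}\ \ge\ \frac{(\log n)^{-O(\log\log n)}}{\mathrm{poly}(n)}\ \ge\ \frac1{\mathrm{poly}(n)}.$$
Apply Lemma 3.3. Fix $c$ and let $T'=n^cp(n)$. It remains to sample the basic transcript up to $\approx_{T',1/T'}$ in uniform polynomial time.

For uniform $z$, let $Z_j=(z,G_{\lambda_j}(z),\pi_j(z))$. Here $\pi_j(z)$ is the honest transcript of stages $j+1,\dots,r$, started on the true claim about $z$. For $j<r$ define the efficient randomized map
$$E_j(Z)=\big(z,\ b,\ \mathsf{Fake}_{j+1}((z,b),Z)\big),$$
where $z$ and the bit $b$ are uniform. Note that $\mathsf{Fake}$ is defined even when the claim $(z,b)$ is false.

Let $s=\mathrm{poly}(n)$ be the total circuit size of $\mathsf{Fake}_1,E_1,\dots,E_{r-1}$. Choose a polynomial $Q=Q(n)$ with
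$$Q\ge T'+s\qquad\text{and}\qquad Q\ge T'\sum_j(3N_j+1).$$
Let $\ell$ be the largest index with $2^{\gamma\lambda_\ell}\ge Q$. It exists for large $n$ because $\lambda_1=\Theta(\log^2n)$. Consecutive lengths differ by a factor of two, so $\lambda_\ell=O(\log n)$. Thus $Z_\ell$ can be sampled exactly in polynomial time. Our sampler outputs
$$\mathsf{Fake}_1\big(x,\ E_1(E_2(\cdots E_{\ell-1}(Z_\ell)\cdots))\big).$$

All of $G_{\lambda_1},\dots,G_{\lambda_\ell}$ are $(Q,1/Q)$-hard. Fix $j<\ell$. For each $z$, Lemma 3.2 lets us replace $\pi_j(z)$ with $\mathsf{Fake}_{j+1}((z,G_{\lambda_j}(z)),Z_{j+1})$. Since $Z_{j+1}$ is independent of $z$, (H2) then lets us replace $G_{\lambda_j}(z)$ with a uniform bit. Writing $|E_j|$ for the circuit size of $E_j$, we obtain
$$Z_j\approx_{Q-|E_j|,\ (3N_{j+1}+1)/Q}E_j(Z_{j+1}).\tag{4.1}$$

By Lemma 3.2, the basic transcript and $\mathsf{Fake}_1(x,Z_1)$ satisfy $\approx_{Q,3N_1/Q}$. Now apply (4.1) and (H2) for $j=1,\dots,\ell-1$. Against circuits of size $T'\le Q-s$, the total error is at most $\sum_j(3N_j+1)/Q\le1/T'$. ∎

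### 4.2 Using the hardness of PAC learning

*Proof of Theorem 1.6.* Let concepts be described by strings of length $k=\mathrm{poly}(n)$, and let $M=2k+n$. For $\mathbf u=(u_1,\dots,u_M)$, write $f(\mathbf u)=(f(u_1),\dots,f(u_M))$. Lemma A.3 gives distributions $W_n$ on pairs $(f,\mathbf u)$ for which $(\mathbf u,f(\mathbf u))$ is computationally indistinguishable from $(\mathbf u,U_M)$.

We use these in Naor's commitment scheme [Nao91]. To commit to a bit $b$, the prover draws $(f,\mathbf u)$ from $W_n$ and sends $\mathbf u$. The verifier sends a uniform $\rho\in\{0,1\}^M$, and the prover replies with $f(\mathbf u)\oplus b\rho$. An opening is the pair $(f,b)$.

For every $\mathbf u$, at most $2^{2k}$ strings have the form $f(\mathbf u)\oplus f'(\mathbf u)$. So the commitment is binding except with probability $2^{-n}$, even if the prover ignores $W_n$.

Reduce $L$ to 3-colorability and run one round of the protocol of [GMW91]. The prover permutes the three colors at random and commits to the coloring, using a fresh sample for each bit. The verifier chooses an edge, and the prover opens its endpoints. The soundness error is at most $1-1/\mathrm{poly}(n)$.

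To simulate the honest verifier, choose its coins first. Commit honestly to two random distinct colors at the chosen edge. In every other commitment, send $\mathbf u$ from a fresh sample and reply with a uniform string. A hybrid argument over the unopened commitments shows that this is computationally indistinguishable from the real transcript.

Now apply Lemma 3.3 with $T=n^c$ and $\varepsilon=n^{-c}$. The protocol and simulator are the same for every $c$, and they use concepts only by evaluating them. ∎

## 5 Open Questions

Our protocols have polynomially many rounds. Does **NP** have constant-round weak zero-knowledge proofs unconditionally? Our approach would need a predicate whose values have constant-round proofs and which is hard unless **NP** is easy.

The prover in Theorem 1.4 grows with the adversary, while the prover in Theorem 1.6 does not. Can the assumption of Theorem 1.6 be weakened to the worst-case hardness of **NP**?

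Finally, Xiao's original question remains open. A positive answer requires a simulator that fools distinguishers large enough to run it. Each of our simulators either outgrows the distinguisher or uses samples that the distinguisher does not see.

## A Technical lemmas

The first proposition is a variant of the construction in [TV07].

**Proposition A.1.** *Let $h$ be computable in space $s(\lambda)\geq\lambda$, where $s$ is a polynomial, and let $\mathbb F=\mathrm{GF}(2^{20\lambda})$. There are $w=O(s(\lambda))$, $m=w(w+1)$, and polynomials $f_0,\dots,f_m:\mathbb F^{3w}\to\mathbb F$ of total degree $\mathrm{poly}(\lambda)$ such that:*

1. *$f_0$ is computable in polynomial time.*
2. *For $i\geq1$, $f_i(y)$ is the sum or the product of the values of $f_{i-1}$ at two points. The operation and the points are computable from $i$ and $y$ in polynomial time.*
3. *For $|x|=\lambda$, we have $h(x)=f_m(y_x)$ for a point $y_x$ computable in polynomial time.*
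4. *Each $f_i$ is computable in polynomial space, and also in time $2^{O(w)}$.*

*Proof.* Encode the configurations of a machine for $h$, including its input, as $w$-bit strings. Assume that there is a unique accepting configuration. Let $\mathsf{next}$ be the transition function, with halting configurations and invalid strings as fixed points.

The predicate $\mathsf{next}(u)=v$ has a uniform formula of size $\mathrm{poly}(w)$. Arithmetizing it gives an efficiently computable polynomial $A_0(u,v)$ of degree $d_0=\mathrm{poly}(w)$. Define
$$A_{t+1}(u,v)=\sum_{c\in\{0,1\}^w}A_t(u,c)A_t(c,v).$$
By induction, $A_t$ has degree at most $d_0$ in each of the blocks $u$ and $v$. On Boolean inputs at most one summand is non-zero, so $A_t$ is the indicator of $\mathsf{next}^{2^t}(u)=v$. The machine halts within $2^w$ steps. Hence $h(x)$ is the value of $A_w$ at the initial and accepting configurations.

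Let $B_{t,0}(u,v,c)=A_t(u,c)A_t(c,v)$. For $1\le j\le w$, let $B_{t,j}$ be the sum of the two restrictions of $B_{t,j-1}$ to $c_j=0$ and $c_j=1$. Then $B_{t,w}=A_{t+1}$. The sequence
$$A_0,\ B_{0,0},\dots,B_{0,w},\ B_{1,0},\dots,B_{w-1,w},$$
viewed as polynomials in $(u,v,c)$, has degree at most $4d_0$ and satisfies items 1–3.

Recursion on item 2 uses polynomial space. For the time bound, fix $(u,v,c)$. Let $H$ contain $u$, $v$, and all vectors obtained from $c$ by replacing a prefix with Boolean values. Then $H\supseteq\{0,1\}^w$ and $|H|=2^{O(w)}$. Tabulate $A_t$ on $H\times H$ for increasing $t$. Every $B_{t,j}(u,v,c)$ is a sum of at most $2^w$ products of table entries. ∎

The next lemma is the sampling argument of [GK92].

**Lemma A.2.** *For every distribution $Z$ on $\{0,1\}^a$, there is a list of $K=O(T\log(T+a)/\varepsilon^2)$ strings, with $K$ a power of two, whose uniform distribution $Z'$ satisfies $Z'\approx_{T,\varepsilon}Z$.*

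*Proof.* Draw the entries independently from $Z$. By Hoeffding's inequality, a fixed circuit has advantage more than $\varepsilon$ with probability at most $2\exp(-2\varepsilon^2K)$. Take a union bound over the $2^{O(T\log(T+a))}$ circuits of size $T$. ∎

The last lemma combines the minimax argument of [OS17] with the connection between learning and refutation in [Vad17].

**Lemma A.3.** *Let $M=\mathrm{poly}(n)$. If PAC learning is hard, there are distributions $W_n$ on pairs $(f,\mathbf u)$, where $f$ is a circuit of size $n^2$ and $\mathbf u\in(\{0,1\}^n)^M$, such that for every $c$ and all large $n$,*
$$(\mathbf u,f(\mathbf u))\approx_{n^c,\,n^{-c}}(\mathbf u,U_M).$$

*Proof.* Fix $c$. Consider the finite zero-sum game in which one player chooses $(f,\mathbf u)$ and the other chooses a circuit $D$ of size $n^c$. The second player receives
$$D(\mathbf u,f(\mathbf u))-\mathbb E[D(\mathbf u,U_M)].$$

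Suppose the value exceeds $n^{-c}$. By the minimax theorem, some distribution on circuits earns more than $n^{-c}$ against every $(f,\mathbf u)$. There are $2^{\mathrm{poly}(n)}$ such pairs. By Hoeffding's inequality and a union bound, a polynomial-size randomized circuit $D$ earns at least $n^{-c}/2$ against all of them.

We turn $D$ into a predictor. Choose $i\in[M]$ uniformly. Place the test point at position $i$ and independent examples at the other positions. Use the true labels before position $i$, and uniform bits from position $i$ onward. Output the $i$'th bit if $D$ accepts, and its complement otherwise. By the hybrid argument, this predictor has advantage at least $n^{-c}/(2M)$ for every $f$ and $X$. Hardness of learning rules this out for large $n$.

So for every $c$ and all large $n$, the value is at most $n^{-c}$. Circuits are closed under negation, so an optimal strategy for the first player gives the required indistinguishability for this $c$. Letting $c$ grow sufficiently slowly with $n$ gives a single sequence $W_n$. ∎
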